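# How Much Multicast Does Delay Tomography Need under a Mean-Variance Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment-based delay tomography recovers link means by tying each link's variance to its mean, and it uses multicast probes that split at every interior node. This paper asks whether such probes are still needed once that relationship is assumed. Suppose link delays are independent and share a known, strictly convex or concave variance function. Then unicast means and variances determine almost every vector of link means, on every tree, by a single pass through the nodes. For arbitrary routing, probing groups, and moment order, and a nondegenerate analytic one-parameter link family, we give a rank count that is necessary and sufficient for almost every mean vector to be globally identifiable. For a power-law variance with unknown coefficient and exponent, we characterize the tree designs for which two moments identify almost every parameter. A binary tree with $R\ge3$ receivers needs exactly two bicast pairs in place of $R-1$. Finally, for complete trees with independent random link means and a known variance function, we bound the asymptotic variance under unicast probing. It is polylogarithmic in $R$ on average for large fan-out, and at least $R^{2-o(1)}$ for binary trees.

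**Index Terms**

network tomography, unicast probing, moment estimation, variance function, global identifiability

## I. INTRODUCTION

Operators of communication networks often need to know the delay on links that they cannot measure. Active tomography infers these delays from probes sent between accessible nodes. There are usually more links than paths, so the path means do not determine the link means. The standard remedy is multicast, in which one probe is copied to several receivers and correlations expose the shared links. However, multicast is disabled in many networks, and closely spaced unicast packets only approximate it.

Multicast methods are available for discrete delays [2], variances [3], and general distributions or central moments [4], [5]. For loss rates [6] and discrete delays [7], a flexicast design on a tree is identifying exactly when it reaches every receiver and splits at every interior node.

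Lawrence, Michailidis, and Nair [1], building on [8], fit continuous delay models by matching a few moments. Their main example is
$$E(X_k)=\mu_k,\qquad \mathrm{Var}(X_k)=\phi\mu_k^\gamma, \tag{1}$$
with $\phi$ and $\gamma$ common to all links. This form comes from traffic matrix estimation [9], where the full covariance matrix is observed. The identifiability results in [1] keep the splitting condition. That paper also notes that $\phi$ and $\gamma$ can be unidentifiable, without characterizing the designs that identify them.

Other work uses unicast probes together with a model for the entire link distribution. Xia and Tse [10] fit exponential laws and their mixtures to route delays. Thoppe [11] treats generalized hyperexponential links whose routing columns are distinct. That method deconvolves each path separately, so the number of statistics needed on a path grows with its length. When only mean delays are used, one-way delays cannot be solved for even if round trips around all cycles are measured [12].

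This paper determines how much probing a mean-variance model requires. The starting point is a count. A tree with $R$ receivers has at most $2R-1$ links, and its unicast means and variances supply $2R$ numbers. We show that this one spare equation is exactly what is needed. In any network with distinct routing columns, almost every mean vector is globally identifiable if and only if every set of links enters more independent moment equations than it has members. We then settle model (1) on trees when $\phi$ and $\gamma$ are unknown, and we measure what is lost in precision.

The criterion resembles redundant rigidity for bar frameworks, particularly in normed planes [16], [17]. We borrow two ideas from that subject: a degree argument for necessity [13], [15], and the fact that equivalent generic configurations share the left null space of their Jacobians [14]. We combine the second with the differentiation device used in proofs of the Darmois–Skitovich theorem [18].

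Section II sets up the problem, and Section III contains the identifiability results. Section IV gives an estimator for trees and studies its variance. Proofs are in the appendices.

## II. THE INVERSE PROBLEM

Let $\mathcal E$ be a set of $N$ links, and let $A$ be the zero-one routing matrix, with a row for each probed path. End-to-end delays are $Y=AX$. Link delays are independent across links and probes, and their distributions do not change over time. Fixed propagation delays are assumed to have been removed.

The paths are arranged in groups. Paths in one group are traversed by copies of the same probe and see the same delay on shared links. A unicast group has one path, and a bicast group has two.

Suppose the $j$th cumulant of $X_k$ is a known function $\kappa_j(\mu_k)$ of its mean. For paths $i_1,\dots,i_j$ in one group, with repetition allowed,
$$\mathrm{cum}(Y_{i_1},\dots,Y_{i_j})=\sum_k A_{i_1k}\cdots A_{i_jk}\,\kappa_j(\mu_k).$$
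Collect these coefficient rows in a matrix $A_j$ and discard linearly redundant ones. The row space of each $A_j$ contains that of $A$, with equality under unicast probing. Knowing the observable moments through order $K$ is equivalent to knowing
$$\mathcal M(\mu)=\big(A_1\kappa_1(\mu),\dots,A_K\kappa_K(\mu)\big), \tag{2}$$
where functions act coordinatewise.

A parameter is *identifiable* if no other parameter, near or far, has the same moments. The model is *generically identifiable* if this holds outside a set of Lebesgue measure zero.

By a *tree* we mean a source $0$ with a single child $1$, a set of $R$ receivers, and a set $\mathcal I$ of interior nodes, where $v\in\mathcal I$ has $b_v\ge2$ children. Link $k$ is the link entering node $k$. Paths run from the source to the receivers, and every receiver is probed. An interior node is *split* if the paths to two receivers in one group part there.

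*Example:* Let node 1 have receivers 2 and 3 as its children, and let $\mathrm{Var}(X_k)=\mu_k^2$. Unicast probes give $m_r=\mu_1+\mu_r$ and $v_r=\mu_1^2+\mu_r^2$ for $r=2,3$. If $\mu_2\neq\mu_3$, then
$$\mu_2-\mu_3=m_2-m_3,\qquad \mu_2+\mu_3=\frac{v_2-v_3}{m_2-m_3}.$$
All three means follow, and no covariance is used. Some exceptions are unavoidable, since $(1,2,2)$ and $(2,1,1)$ give the same data.

## III. MODELS AND IDENTIFIABILITY

Fix $K\ge2$ and let the means range over an open interval $\Theta$. We make the following assumption.

**(M)** The functions $\kappa_1(t)=t,\kappa_2,\dots,\kappa_K$ are real analytic on $\Theta$, and their derivatives are linearly independent. The variance function $V=\kappa_2$ is positive, and $V''$ never vanishes.

For $K=2$ this restricts only the variance. It covers (1) with $\gamma\ne0,1$. It also covers M/G/1 waiting times with a common service distribution having a finite third moment, for which $V(t)=t^2+\beta t$. For every $K$, it covers the exponential family, and the gamma and inverse Gaussian families with a common known shape.

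For $S\subseteq\mathcal E$, let $r_j(S)$ be the rank of the columns of $A_j$ indexed by $S$. Put $r(S)=r_1(S)+\dots+r_K(S)$.

**Proposition 1:** Assume (M). For any routing matrix and any probing groups, the link means are generically identifiable from the moments through order $K$ if and only if

(a) the columns of $A$ are distinct, and

(b) $|S|<r(S)$ for every nonempty $S\subseteq\mathcal E$.

Under these conditions, the Jacobian of $\mathcal M$ has rank $N$ almost everywhere.

The proof is in Appendix A.

*Remark 1:* Under unicast probing, (b) reads $|S|<K\,\mathrm{rank}(A_S)$. The criterion does not depend on the family satisfying (M). For $K=2$, (b) implies (a). Since $r(S)-|S|$ is submodular, (b) can be checked in polynomial time [19].

*Example:* A plane through the origin contains at most three nonzero zero-one vectors. Hence the means and variances of three unicast paths generically identify a network of five links whenever the columns are distinct and nonzero. They never do so for six links, although there are then six equations. With third moments they do so for seven.

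On trees the exceptional set can be located. Write $c(t)=(t,V(t))$. For $d\neq0$, the function $V(t+d)-V(t)$ is strictly monotone in $t$. This gives the *chord property*:
$$\text{a nonzero difference } c(t)-c(\tilde t)\text{ determines both }t\text{ and }\tilde t. \tag{3}$$

**Proposition 2:** Assume (M) with $K=2$, and use only unicast means and variances.

(i) On a tree, $\mu$ is identifiable whenever each interior node has two child links with different means.

(ii) Take a connected graph in which each edge carries one link in each direction, and let the paths be all simple directed cycles, including those of length two. The one-way means are generically identifiable if and only if the graph has no bridge.

The proof is in Appendix B. In (ii), any collection of cycles with the same row space will do. Each measurement starts and ends at one node, so no clocks need to be synchronized.

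We now let the variance function be unknown.

**Proposition 3:** Consider model (1) with unknown $(\mu,\phi,\gamma)\in(0,\infty)^{N+2}$, observed through moments of orders one and two.

(i) In any network, the model is generically identifiable if (b) holds and $r(\mathcal E)\ge N+3$.

(ii) On a tree with $s$ split nodes, it is generically identifiable if and only if
$$s+\sum_{v\in\mathcal I}(b_v-2)\ \ge\ 2. \tag{4}$$

The proof is in Appendix C.

*Remark 2:* Consider designs made of unicast and bicast groups on a binary tree with $R\geq3$. The splitting condition of [1] requires $R-1$ pairs. By (4), any two pairs that split at different nodes are enough, and one pair is not. A tree with two three-way nodes, or one four-way node, needs no pairs.

*Remark 3:* The two-receiver tree fails (4) even under full multicast. For instance,
$$\mu=(36,4,9),\ \phi=1,\ \gamma=2\qquad\text{and}\qquad \mu=(30,10,15),\ \phi=1/625,\ \gamma=4$$
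have the same path means and the same link variances. The simulations of [1] use this tree, but their links have positive probability of zero delay, which supplies further information.

## IV. ESTIMATION

In this section the functions $\kappa_j$ are known, and each group receives $n$ probes. Suppose the conditions of Proposition 1 hold and the delays have $2K$ finite moments. Then for almost every $\mu$, least-squares moment matching over a compact set with $\mu$ in its interior is consistent and asymptotically normal [20]. On trees with $K=2$, the global search can be avoided.

### A. Fitting

Attach to node $v$ the point $P_v=\sum_k c(\mu_k)$, where the sum is over the path from $0$ to $v$. For a receiver $r$, let $\hat P_r$ be the sample mean and variance of its unicast delays. Visit the interior nodes from the bottom up, and at node $v$ do the following.

1. Choose the children $i,j$ whose estimated path means differ most. Solve $c(t)-c(\tilde t)=\hat P_i-\hat P_j$, and take $\hat P_i-c(t)$ as a starting value.
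2. Obtain $\hat P_v$ by one Gauss-Newton step in $p=(p_1,p_2)$ for
$$\sum_{i\text{ child of }v}\big[\hat P_{i,2}-p_2-V(\hat P_{i,1}-p_1)\big]^2 .$$

Set $\hat P_0=0$, and let $\hat\mu_k$ be the increase in the first coordinate of $\hat P$ across link $k$. The procedure uses $O(N)$ arithmetic operations and function evaluations. It also solves one monotone scalar equation per interior node, which is linear when $V$ is quadratic.

### B. Large Sample Behavior

Let $\sigma_k=V'(\mu_k)$. The precision of the estimator depends on how far apart these slopes are among siblings.

**Proposition 4:** Under the condition of Proposition 2(i), with finite fourth moments, $\sqrt n(\hat\mu-\mu)$ converges to a centered normal vector. Let $a_k$ be the limiting variance of its $k$th coordinate.

Now let node 1 be the top of a complete $b$-ary tree of height $h\ge1$, so that $R=b^h$. Draw the link means independently from a fixed bounded density on a compact subinterval of $\Theta$. Assume a common bound on the fourth moments of the link delays. There are constants $b_0$ and $C$, independent of $h$, such that:

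(i) If $b\ge b_0$, then $E(a_k)\le Ch^2$ for every link $k$.

(ii) If $b=2$ and $\epsilon>0$, the following hold with probability tending to one as $h\to\infty$. First, $\max_ka_k\le R^C$. Second, every estimator of $\mu_1$ that is a differentiable function of the unicast sample means and variances, and is consistent near $\mu$, has limiting variance at least $R^{2-\epsilon}$.

The proof is in Appendix D. In (i) and (ii), the limit in $n$ is taken first, and expectation and probability refer to the draw of the means.

## V. CONCLUSION

A common variance function can replace the correlations that multicast supplies. Proposition 1 says exactly when it does so for generic link means. Proposition 3 shows that on a tree with at least three receivers, an unknown power law costs at most two bicast pairs. In deep binary trees, however, unicast means and variances are poorly conditioned, which leaves a good reason to collect more.

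These results assume independent links and a correctly specified variance model, and we have not tested the estimator on network data. Two problems remain open. One is to invert (2) efficiently in general networks. The other is to extend the exact criterion (4) beyond trees.

## APPENDIX A: PROOF OF PROPOSITION 1

Besides Sard's theorem, we use the following standard facts.

- **F1.** A nonzero analytic function on a connected open set has a null zero set. In one variable the zero set is countable.
- **F2.** The zero set of an analytic map on an open set is a countable union of analytic submanifolds [21].
- **F3.** A smooth map with countable fibers is an immersion on a nonempty open set. This follows from the constant rank theorem.
- **F4.** Finitely many subspaces $T_k$ have linearly independent representatives if and only if $\dim\sum_{k\in S}T_k\ge|S|$ for every index set $S$ (Rado [22]).
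- **F5.** For a proper smooth map between boundaryless manifolds of equal dimension, with connected target, all regular values have the same number of preimages modulo two [23].

Let $m=r(\mathcal E)$ and $\kappa=(\kappa_1,\dots,\kappa_K)^T$. Write
$$\mathcal M(\mu)=\sum_kB_k\kappa(\mu_k)\in\mathbb R^m,$$
where column $j$ of $B_k$ is column $k$ of $A_j$, placed in the $j$th block. If $T_k$ is the column space of $B_k$, then $\dim\sum_{k\in S}T_k=r(S)$. The Jacobian $D(\mu)$ has columns $B_k\kappa'(\mu_k)$.

For $\lambda\in\mathbb R^m$, put $u_k(\lambda)=B_k^T\lambda\in\mathbb R^K$. Then
$$\lambda^TD(\mu)=0\iff u_k(\lambda)^T\kappa'(\mu_k)=0\ \text{ for all }k. \tag{5}$$
By (M) and F1, the function $u^T\kappa'$ has countably many zeros whenever $u\neq0$.

### Sufficiency

Assume (a) and (b). By (b), no column of $A$ is zero, so each $u_k$ maps onto $\mathbb R^K$.

*Step 1: Left null vectors reach every link.* Fix $k$. By (b) and F4, the family $T_1,\dots,T_N$ together with a second copy of $T_k$ has independent representatives. Thus, for some $\xi\in\mathbb R^K$, the multilinear map
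$$(\xi_1,\dots,\xi_N)\mapsto B_1\xi_1\wedge\dots\wedge B_N\xi_N\wedge B_k\xi$$
is nonzero. The vectors $\kappa'(t)$ span $\mathbb R^K$, so the map is nonzero at $\xi_l=\kappa'(\mu_l)$ for some $\mu$. By F1, it is nonzero for all $\mu$ in an open set of full measure.

For such $\mu$, the matrix $D(\mu)$ has rank $N$, and $B_k\xi$ lies outside its column space. Hence some left null vector has $u_k\ne0$. Intersect these open sets over $k$, and recall that a real vector space is not a finite union of proper subspaces. We obtain an open set $G$ of full measure on which $D$ has rank $N$ and has a left null vector with every $u_k\neq0$.

*Step 2: A second solution shares these vectors.* Suppose the unidentifiable set has positive measure. It is the projection of
$$\{(\mu,\nu):\mu\ne\nu,\ \mathcal M(\mu)=\mathcal M(\nu)\}.$$
By F2 and Sard's theorem, the projection is a submersion at some point of one of the constituent manifolds. A local section gives a nonempty open $U\subseteq G$ and an analytic map $\psi$ on $U$ with $\psi(\mu)\ne\mu$ and $\mathcal M(\psi(\mu))=\mathcal M(\mu)$.

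Differentiation gives $D(\psi(\mu))\psi'(\mu)=D(\mu)$. The right side has rank $N$. Therefore $D(\mu)$ and $D(\psi(\mu))$ have the same column space and the same left null space.

*Step 3: The null vector serves as a coordinate.* Let
$$W=\{(\mu,\lambda):\mu\in U,\ \lambda^TD(\mu)=0,\ u_k(\lambda)\ne0\text{ for all }k\}.$$
This is a nonempty open subset of an analytic vector bundle over $U$, and it has dimension $N+(m-N)=m$. By (5), its projection to $\lambda\in\mathbb R^m$ has countable fibers. By F3, that projection has an analytic local inverse $\lambda\mapsto(\mu(\lambda),\lambda)$ on an open ball $O$.

Bundle projections are open maps, so $\mu(O)$ is open. Put $\nu(\lambda)=\psi(\mu(\lambda))$.

By Step 2 and (5), both $\mu_k(\lambda)$ and $\nu_k(\lambda)$ are zeros of $u_k(\lambda)^T\kappa'$. For fixed $u\ne0$, the set $\{\lambda\in O:u_k(\lambda)\in\mathbb Ru\}$ is convex. On this set, $\mu_k$ and $\nu_k$ are continuous and take countably many values, so they are constant. For $j=1,2$, we may therefore write
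$$\kappa_j(\mu_k(\lambda))-\kappa_j(\nu_k(\lambda))=H_{jk}(u_k(\lambda)).$$
Here $H_{jk}$ is analytic on the open convex set $u_k(O)$ and is constant along rays, so that
$$u^T\nabla H_{jk}(u)=0. \tag{6}$$

*Step 4: The differences are constant.* Fix $k$ and a path $\mathcal P$ containing it. Its mean and variance agree at $\mu$ and $\nu$. Hence
$$\sum_{l\in\mathcal P}H_{jl}(u_l(\lambda))=0,\qquad\lambda\in O,\quad j=1,2. \tag{7}$$

For $l\neq k$, columns $k$ and $l$ of $A$ are distinct nonzero zero-one vectors, so they are linearly independent. Thus the row space of $A$ contains a vector $x$ with $x_k=1$ and $x_l=0$. This vector lies in the row space of every $A_i$. Given $\xi\in\mathbb R^K$, we can therefore choose $\lambda^*$ whose blocks satisfy $A_i^T\lambda_i^*=\xi_ix$. Then $u_k(\lambda^*)=\xi$ and $u_l(\lambda^*)=0$.

Differentiating (7) in direction $\lambda^*$ removes term $l$ and differentiates term $k$ in the arbitrary direction $\xi$. Do this once for each $l\in\mathcal P\setminus\{k\}$. It follows that all derivatives of $H_{jk}$ of order $|\mathcal P|-1$ vanish, so $H_{jk}$ is a polynomial. By (6), it is constant.

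We have shown that $c(\mu_k(\lambda))-c(\nu_k(\lambda))$ is constant on $O$ for every $k$. Since $\nu\ne\mu$, one of these constants is nonzero. By (3), the corresponding $\mu_k(\lambda)$ is constant. This contradicts the openness of $\mu(O)$.

### Necessity

If two columns of $A$ agree, they agree in every $A_j$. Exchanging the two means then leaves $\mathcal M$ unchanged. So (a) is necessary.

Now suppose $r(S)\le|S|$ for a nonempty $S$. Hold the other means fixed, and consider
$$\mathcal M_S(\mu_S)=\sum_{k\in S}B_k\kappa(\mu_k),$$
which takes values in $T_S=\sum_{k\in S}T_k$. It is enough to find a set of $\mu_S$ of positive measure that are not determined by $\mathcal M_S(\mu_S)$.

If the Jacobian has rank below $|S|$ everywhere, the constant rank theorem gives fibers of positive dimension on the open set where the rank is largest. Otherwise $\dim T_S=|S|$, no column in $S$ is zero, and $\mathcal M_S$ is a local diffeomorphism outside a closed null set.

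In this second case, fix $t_0\in\Theta$. Let $n_k\ge1$ be the number of paths through $k\in S$, and define
$$Q(\mu_S)=\pm\sum_{k\in S}n_k\big[V(\mu_k)-V(t_0)-V'(t_0)(\mu_k-t_0)\big],$$
with the sign of $V''$. This function is strictly convex and has minimum zero. Hence $\{Q\le\epsilon\}$ is compact in $\Theta^S$ for small $\epsilon>0$.

The sum of the rows of $A$ lies in the row spaces of $A_1$ and $A_2$. So $Q=L\circ\mathcal M_S$ for a nonconstant affine function $L$ on $T_S$. Thus $\mathcal M_S$ maps $\{Q<\epsilon\}$ properly into the half-space $\{L<\epsilon\}$, and it misses every point with $L<0$.

By F5, every regular value has an even number of preimages. The critical values form a null set. So does their preimage, because $\mathcal M_S$ is a local diffeomorphism almost everywhere. Almost every point of the nonempty open set $\{Q<\epsilon\}$ therefore shares its image with another point. $\square$

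## APPENDIX B: PROOF OF PROPOSITION 2

(i) The points $P_r$ of Section IV-A are known at the receivers. Suppose they are known at the children of $v$. Two children $i,j$ have $P_i-P_j=c(\mu_i)-c(\mu_j)\neq0$. By (3), this determines $\mu_i$, and hence $P_v=P_i-c(\mu_i)$. By induction, all the points are determined, and their first coordinates give $\mu$.

(ii) A vector $x$ sums to zero on every directed cycle exactly when $x_{uv}=f(v)-f(u)$ for some function $f$ on the nodes. Given a nonempty $S$, let $q$ be the number of connected components left after deleting the links of $S$, ignoring directions. The kernel vectors supported on $S$ come from functions constant on these components. They form a space of dimension $q-1$. Therefore $r_1(S)=r_2(S)=|S|-q+1$, and (b) becomes
$$|S|>2(q-1).$$

This holds when $q=1$. If $q\ge2$ and there is no bridge, at least two edges leave each component. So at least $q$ edges join different components. Both directions of each such edge lie in $S$, which gives $|S|\ge2q$.

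Conversely, the two directions of a bridge give $|S|=q=2$, which violates (b). Proposition 1 and Remark 1 complete the proof. $\square$

## APPENDIX C: PROOF OF PROPOSITION 3

### Part (i)

Fix $(\phi,\gamma)$ with $\gamma\neq1$. By Fubini's theorem, it suffices to prove identifiability for almost every $\mu$. Proposition 1 handles competitors with the same $(\phi,\gamma)$.

Let $\mathcal Z$ be the set of $(\mu,\nu,\tilde\phi,\tilde\gamma)$ such that $(\tilde\phi,\tilde\gamma)\ne(\phi,\gamma)$ and the parameters $(\mu,\phi,\gamma)$ and $(\nu,\tilde\phi,\tilde\gamma)$ have equal moments. Consider the map
$$(\mu,\nu,\tilde\phi,\tilde\gamma)\mapsto(\mu-\nu,\ \phi\mu^\gamma-\tilde\phi\nu^{\tilde\gamma},\ \tilde\phi,\ \tilde\gamma)$$
from $\mathcal Z$ into $\ker A_1\times\ker A_2\times\mathbb R^2$. Within one fiber, each $\mu_k$ solves an equation of the form
$$\phi t^\gamma-\tilde\phi(t-d)^{\tilde\gamma}=e,\qquad t>\max(0,d).$$

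This equation cannot hold identically. If it did, differentiating and then taking logarithmic derivatives would give $(\gamma-1)(t-d)=(\tilde\gamma-1)t$. That forces $\tilde\gamma=\gamma$ and $d=0$, and then $\tilde\phi=\phi$.

The fibers are therefore countable. By F2 and F3, $\mathcal Z$ is a countable union of manifolds of dimension at most $2N-r(\mathcal E)+2<N$. Its projection to $\mu$ is null.

### Part (ii)

On a tree, $A_2$ is spanned by the indicators of the paths from the source to the receivers and to the split nodes. These are independent, so $r(\mathcal E)=2R+s$. Since $N=R+|\mathcal I|=1+\sum_vb_v$, we get
$$r(\mathcal E)-N=1+s+\sum_v(b_v-2).$$
Condition (b) holds by Propositions 2(i) and 1, because adding groups cannot lower the ranks. So (4) is sufficient by part (i).

If the left side of (4) is zero, there are $N+2$ parameters and $N+1$ moments. The constant rank theorem then rules out generic identifiability.

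It remains to treat the case in which the left side is one, so that there are $N+2$ moments. There is then one special node $w$, which is either split and binary, or unsplit with three children. All other interior nodes are binary and unsplit. We construct two parameters with equal moments, at one of which the Jacobian is nonsingular.

*Step 1: A limiting pair.* The first parameter has means $\mu$ and $V(t)=t^2$. The second has means $\nu$ and the variance function $\tilde V$ below. The table gives $(\mu_k,\nu_k)$ on link $w$ and its child links, and the point $\tau>0$ where $V(\tau)=\tilde V(\tau)$.

| Node $w$ | $\tilde V(t)$ | $\tau$ | Link $w$ | Child $i$ | Child $j$ | Third child |
|---|---|---|---|---|---|---|
| split | $t^4/625$ | $25$ | $(36,30)$ | $(4,10)$ | $(9,15)$ | none |
| three-way | $t^3/7$ | $7$ | $(5+\sqrt{22},\,4+\sqrt{22})$ | $(1,2)$ | $(3,4)$ | $(0,1)$ |

Every other link is either *empty*, with means $(0,0)$, or *neutral*, with means $(\tau,\tau)$. Let $u$ be the parent of $w$. The links from $0$ to $u$ are empty. At each interior node of that path, including $u$ if $u\ne0$, the child link not leading to $w$ is neutral. At each remaining interior node other than $w$, one child link is empty and one is neutral.

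Call the source and the receivers *terminals*. Allowing paths of length zero, every node other than $w$ is joined to exactly one terminal by empty links, and to some terminal by neutral links.

Write $\tilde c(t)=(t,\tilde V(t))$, and let $z_v$ be the sum of $c(\mu_k)-\tilde c(\nu_k)$ along the path from $0$ to $v$. The moments agree exactly when $z_v=0$ at the receivers and, in the split case, the second coordinate of $z_w$ is zero. Direct calculation gives $z_w=(6,0)$ in the split case and $z_w=(1,1/7)$ in the three-way case. In both cases $z_v=0$ for all $v\ne w$. So the moments agree.

*Step 2: Making the means positive.* Give each empty link the means $(\epsilon,\epsilon)$. Starting from $z=0$ at the terminals, this prescribes $z_v$ for every $v\neq w$, and these values tend to zero with $\epsilon$. In the split case, keep $z_w=(6,0)$. In the three-way case, give the third child the means $(\epsilon,1)$, which prescribes $z_w$.

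On each remaining link, $c(\mu_k)-\tilde c(\nu_k)$ must now take a prescribed value close to its value in Step 1. The table shows that $V'(\mu_k)\ne\tilde V'(\nu_k)$ on all of these links, including the neutral ones. So the inverse function theorem provides solutions. We obtain positive vectors $\mu^\epsilon\to\mu$ and $\nu^\epsilon\to\nu$ with equal moments.

*Step 3: Nonsingularity.* The Jacobian in $(\mu,\phi,\gamma)$ at $(\mu^\epsilon,1,2)$ has a limit as $\epsilon\to0$. Let $(\dot\mu,\dot\phi,\dot\gamma)$ be in the kernel of that limit. Put $g(t)=t(\dot\phi+\dot\gamma\log t)$, with $g(0)=0$. The variance of link $k$ changes at rate
$$\mu_k\,[2\dot\mu_k+g(\mu_k)]. \tag{8}$$

This rate is zero when $\mu_k=0$. Following empty links to a terminal, we see that the path variance is stationary at each node other than $w$. It is stationary at $w$ too, by the observed covariance or by the third child. Thus (8) vanishes on every link, and $\dot\mu_k=-g(\mu_k)/2$ whenever $\mu_k>0$.

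Following neutral links to a terminal, we see that the path means at $u,i,j$ change at rates that are integer multiples of $g(\tau)/2$. Hence, for some integers $p$ and $q$ depending only on the tree and its labeling,
$$g(\mu_w)+g(\mu_i)+p\,g(\tau)=0,\qquad g(\mu_j)-g(\mu_i)+q\,g(\tau)=0.$$
In the basis $t$, $t\log(t/\tau)$ for $g$, this system has determinant
$$\alpha\Big[\mu_j\log\frac{\mu_j}\tau-\mu_i\log\frac{\mu_i}\tau\Big]-\beta\Big[\mu_w\log\frac{\mu_w}\tau+\mu_i\log\frac{\mu_i}\tau\Big],$$
where $\alpha=\mu_w+\mu_i+p\tau$ and $\beta=\mu_j-\mu_i+q\tau$. The number $\beta$ equals $5+25q$ or $2+7q$, so it is nonzero.

In the split case, the determinant is an integer combination of $\log2$, $\log3$, and $\log5$. The first two coefficients are $-8\alpha-80\beta$ and $18\alpha-72\beta$. They cannot both vanish, so the determinant is nonzero by unique factorization.

In the three-way case, it is a combination of $\log3$, $\log7$, and $\log\mu_w$ with algebraic coefficients, the last being $-\beta\mu_w\ne0$. No nonzero integer power of $5+\sqrt{22}$ is rational, since its conjugate has a different absolute value. The three logarithms are thus independent over the rationals. Baker's theorem [24, Thm. 2.1] states that rationally independent logarithms of algebraic numbers are independent over the algebraic numbers. So the determinant is again nonzero.

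It follows that $\dot\phi=\dot\gamma=0$, and that $\dot\mu_k=0$ whenever $\mu_k>0$. Links with $\mu_k>0$ join every node to a terminal. Hence all path means are stationary, and $\dot\mu=0$.

For small $\epsilon$, the moment map is therefore a local diffeomorphism at $(\mu^\epsilon,1,2)$. Every parameter close to the second one, whose exponent is $3$ or $4$, has the same moments as a parameter with exponent close to $2$. This gives an open set of unidentifiable parameters. $\square$

## APPENDIX D: PROOF OF PROPOSITION 4

### The limit distribution

Write $(\xi_v,\eta_v)=\sqrt n(\hat P_v-P_v)$ and $\zeta_v=\eta_v-\sigma_v\xi_v$. At the receivers, these errors are jointly asymptotically normal.

Suppose the errors at the children of $v$ are $O_P(1)$. With probability tending to one, the two children chosen in the first step have different means. The Jacobian of the chord equation is then nonsingular, so the starting value exists and is $\sqrt n$-consistent.

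At $p=P_v+(\xi,\eta)/\sqrt n$, the $i$th residual multiplied by $\sqrt n$ is $\zeta_i-(\eta-\sigma_i\xi)+o_P(1)$. The Gauss-Newton step is therefore asymptotically a linear regression of $\zeta_i$ on $\sigma_i$. Let $\bar\sigma$ be the average slope of the children, and put $S_v=\sum_i(\sigma_i-\bar\sigma)^2>0$. Up to $o_P(1)$,
$$\xi_v=-\sum_i\frac{\sigma_i-\bar\sigma}{S_v}\zeta_i,\qquad \zeta_v=\sum_iw_i\zeta_i,\qquad w_i=\frac1{b_v}+\frac{(\sigma_v-\bar\sigma)(\sigma_i-\bar\sigma)}{S_v}. \tag{9}$$
Induction gives joint asymptotic normality.

For the rest of the proof, the slopes are independent and identically distributed, with a density bounded by some $B$ on an interval of length $\ell$. The $\zeta_i$ of siblings use disjoint sets of receivers, so they are independent. At a receiver, $\xi_r$ and $\zeta_r$ have limiting variances at most $C_0h^2$, by the fourth moment bound.

Define $Z_r=1$ at receivers and $Z_v=\sum_iw_i^2Z_i$ at interior nodes. By (9), the limiting variance of $\xi_v$ is at most
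$$C_0h^2\sum_i\frac{(\sigma_i-\bar\sigma)^2}{S_v^2}\,Z_i. \tag{10}$$
Also, $a_k$ is at most twice the sum of the limiting variances of $\xi$ at the two ends of link $k$.

### Part (i)

The range $\rho$ of four slopes satisfies $\mathbb P(\rho\le t)\le4(Bt)^3$. Splitting the following integral at $1/(2B)$ gives
$$E(\rho^{-2})=\int_0^\infty2t^{-3}\,\mathbb P(\rho\le t)\,dt\le8B^2 .$$
The centered sum of squares of these four slopes is at least $\rho^2/2$.

Form $\lfloor b/4\rfloor$ disjoint groups of four children. Then $S_v$ is at least the total of their within-group sums of squares. Convexity of $1/x$ gives $E(1/S_v)\le16B^2/\lfloor b/4\rfloor$. By (9),
$$\sum_iw_i^2=\frac1b+\frac{(\sigma_v-\bar\sigma)^2}{S_v}\le\frac1b+\frac{\ell^2}{S_v}.$$
Choose $b_0\geq4$ so that the right side has expectation at most one for all $b\ge b_0$.

The variable $Z_i$ depends only on $\sigma_i$ and the slopes below $i$. Conditioning on the children's slopes, we obtain $E(Z_v\mid\sigma_v)\le1$ by induction. Hence (10) has expectation at most $C_0h^2E(1/S_v)$, which proves (i).

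### Part (ii)

For siblings $i,j$ below $v$, formula (9) reduces to
$$w_i=\frac{\sigma_v-\sigma_j}{\sigma_i-\sigma_j}.$$
We have $Z_v^{1/4}\le\sum_i|w_i|^{1/2}Z_i^{1/4}$ and $E|\sigma_i-\sigma_j|^{-1/2}<\infty$. The same conditioning as in (i) shows that the fourth root of (10) has expectation at most $C_1^h$ for a constant $C_1$. Markov's inequality and a union bound over the nodes give the upper bound.

For the lower bound, let $(\alpha_r,\beta_r)$ be the derivatives of the estimator in the mean and variance at receiver $r$. Let $x_k$ and $y_k$ be the sums of $\alpha_r$ and $\beta_r$ over the paths through link $k$. By consistency, the estimator returns the first link mean when given exact moments near $\mathcal M(\mu)$. Differentiating this identity gives
$$x_k+\sigma_ky_k=\mathbf 1\{k=1\}.$$

Both $x$ and $y$ add over children. It follows that $y_i=w_iy_v$ below every interior node $v\ne1$. At node 1, with children 2 and 3, we get
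$$(\sigma_1-\sigma_2)y_2+(\sigma_1-\sigma_3)y_3=1,$$
so $\max(|y_2|,|y_3|)\ge1/(2\ell)$.

The limiting variance of the estimator is
$$\sum_r\mathrm{Var}\big[\alpha_rY_r+\beta_r(Y_r-EY_r)^2\big].$$
Expand the bracket in centered link delays. The term $2\beta_r(X_1-\mu_1)(X_r-\mu_r)$ is uncorrelated with all the others. So the limiting variance is at least $4V_{\min}^2\max_r\beta_r^2$, where $V_{\min}>0$ is the minimum of $V$ on the compact interval.

It now suffices to find, below each of nodes 2 and 3, a path to a receiver along which
$$\prod|w_i|\ge R\exp\{-O_P(\sqrt h)\}. \tag{11}$$

Each of these subtrees has $R/4$ pairs of sibling receivers. Choose the pair with the smallest gap $\Gamma$ between slopes. For $t\le\ell$, partition the slope interval into $\lceil\ell/t\rceil$ equal cells. By the Cauchy–Schwarz inequality, two slopes fall in the same cell with probability at least $t/(2\ell)$. The pairs are independent, so $\Gamma=O_P(1/R)$.

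Follow the path to one receiver of the chosen pair. This path depends only on the receiver slopes, so it is independent of the interior slopes. The last weight has denominator of absolute value $\Gamma$. Its numerator has absolute value below $t$ with probability at most $2Bt$.

For every earlier weight,
$$\log|w_i|=\log|\sigma_v-\sigma_j|-\log|\sigma_i-\sigma_j|$$
involves only interior slopes. These terms have mean zero and bounded variance, and nonadjacent terms are independent. Their sum is $O_P(\sqrt h)$ by Chebyshev's inequality. This proves (11). Since $\sqrt h=o(\log R)$, the bound $R^{2-\epsilon}$ follows. $\square$
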